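# Polylogarithmic Hardness of Learning DFAs from Geometric Confidence Oracles

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

This paper asks how closely a small deterministic finite automaton (DFA) can be fitted, in polynomial time, to a *confidence oracle*. Such an oracle labels every string and assigns it a weight. Given an error budget $\eta$, Wu [1] seeks a DFA that competes with $A^*$, the smallest DFA whose mistakes weigh at most $\eta$. For weights that decay geometrically with length, Wu's $\varepsilon$-closure algorithm uses at most $|A^*|$ states, but its error bound exceeds $\eta$ by a factor exponential in $|A^*|^2$.

We show how far this factor can be reduced. Let $\lambda$ be the decay rate, and define the *horizon*
$$h=\frac{\ln(e/\eta)}{1-\lambda}.$$
Fix $0<\beta<1$ and $\varepsilon>0$, and assume that NP has no randomized quasi-polynomial-time algorithms.

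- Take a binary alphabet and a fixed $\lambda$, and allow $2^{h^\beta}|A^*|$ states. An error factor of $O(h^{1-\beta})$ is achievable, and a factor of $h^{(1-\beta)/4-\varepsilon}$ is not. In particular, a power of $\log(1/\eta)$ must be lost even with $2^{(\log|A^*|)^{0.99}}|A^*|$ states.
- Let the alphabet be part of the input, with $\lambda\ge 1/2$ and $\eta$ small. The optimal error factor is then $\Theta(h)$. It is achieved with $|A^*|$ states, and allowing $2^{(\log|A^*|)^\beta}|A^*|$ states improves it by at most a constant.

The lower bounds are our main contribution. They do not cover hypotheses of arbitrary polynomial size.

### 1.1 Motivation

Besides the $\varepsilon$-closure algorithm, Wu gives SMT and integer-programming encodings. These achieve optimal size and error $2\eta$, but have no running-time guarantee. Wu asks whether an efficient algorithm can come close to them, and whether size can be traded for accuracy.

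Geometric confidence is a favorable case for the learner. With a fixed alphabet and decay rate, time polynomial in $1/\eta$ suffices to query every string of length $O(h)$, and longer strings have negligible total weight. A lower bound here therefore shows that compressing the oracle is hard even when its relevant values are all known.

### 1.2 Notation

We identify a language with its $\pm1$ indicator function and a DFA with its language. We write $|A|$ for the number of states of $A$, and $u^{-1}L=\{x\mid ux\in L\}$ for a derivative of $L$. Logarithms written $\log$ are binary. The class $\mathsf{BPQP}$ consists of the problems decidable in bounded-error randomized time $2^{(\log N)^{O(1)}}$ on inputs of size $N$.

### 1.3 Problem Statement

Let $\lambda,\eta\in(0,1)$ be rational. A *geometric confidence oracle* for $L\subseteq\Sigma^*$ returns $Q(x)=\pi_Q(x)L(x)$, where
$$\pi_Q(x)=(1-\lambda)(\lambda/|\Sigma|)^{|x|}.$$
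Our $\lambda$ is the reciprocal of the parameter in Proposition 1 of [1]. The distance between languages is $d_Q(K,K')=\pi_Q(K\triangle K')$, and $A^*$ is a smallest DFA with $d_Q(L,A^*)\le\eta$.

An algorithm is a **$(B,\rho)$-approximation** if, with probability at least $2/3$, it halts in time polynomial in $|A^*|$, $|\Sigma|$, $1/\eta$ and $1/(1-\lambda)$ and returns a DFA $\hat A$ with
$$|\hat A|\le B|A^*|,\qquad d_Q(L,\hat A)\le\rho\eta.$$
Our lower bounds also hold if the algorithm receives an explicit DFA for $L$ and may use time polynomial in its size.

### 1.4 Interpretation as clustering

An $n$-state DFA close to $L$ sorts the derivatives of $L$ into $n$ clusters of small average radius. Conversely, a clustering yields an automaton that reads a symbol and then rounds the resulting derivative to a center. Each rounding adds error, and about $h$ roundings matter.

The optimal automaton avoids this accumulation because its clusters are compatible with its transitions. Our lower bounds show that such compatible clusterings are hard to find.

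### 1.5 Related Work

Finding a smallest DFA consistent with a sample is NP-hard [2] and hard to approximate [3, 4]. In that problem, strings outside the sample may be labeled freely. A geometric oracle labels every string and weights strings of equal length equally.

The closest earlier results concern approximate minimization. Gawrychowski, Jeż and Maletti [5] prove that it is NP-complete to meet given bounds on both the states and the errors of a DFA. Michaliszyn and Otop [6] prove NP-completeness for limit-average automata by reduction from a $k$-median problem. Češka et al. [7] prove PSPACE-completeness for nondeterministic automata under a distribution given in the input. These theorems concern meeting the bounds exactly. We know of no published result that gives a growing error factor for geometric weights.

Our reduction starts from the hardness of linear equations [8, 9] and uses parallel repetition [10]. Its layers follow the multilayered PCP of Dinur, Guruswami, Khot and Regev [11]. Lemma 2 adapts the locally dense codes and lattices of [12, 13]. Measuring Hamming distance by sparse random parities is an idea from [14]. The new ingredient is an analysis of automata that track a random walk on a group (Lemma 5). The upper bound combines $k$-median approximation [15] with an argument in the style of state aggregation for Markov decision processes [16].

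## 2 Median Algorithm

We begin with the algorithm against which the lower bounds should be measured. It rounds once every $b$ symbols.

Take languages $C_1,\dots,C_n$, called *centers*, an index $i_0$, and a map $\tau:[n]\times\Sigma^b\to[n]$. These define a DFA with states $(i,u)$ for $|u|<b$ and initial state $(i_0,\epsilon)$. The state $(i,u)$ accepts if $u\in C_i$. Input symbols are appended to $u$, and a completed block $w\in\Sigma^b$ leads to $(\tau(i,w),\epsilon)$. The *rounding cost* is
$$J(i_0,\tau)=d_Q(L,C_{i_0})+\mathbb E\sum_{j\ge1}\lambda^{bj}\,d_Q(w_j^{-1}C_{i_{j-1}},C_{i_j}),$$
where the $w_j$ are independent uniform blocks and $i_j=\tau(i_{j-1},w_j)$.

Let $\nu(u)=(1-\lambda^b)(\lambda/|\Sigma|)^{|u|}$, a distribution on strings whose length is divisible by $b$. For $n=1,2,\dots$, the algorithm does the following, estimating all distances by sampling.

- Sample prefixes $u\sim\nu$. Choose $n$ centers among the derivatives $u^{-1}L$ with a constant-factor $k$-median algorithm.
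- Minimize $J$. This is a discounted Markov decision problem, solvable by linear programming.
- Stop if the resulting DFA is close enough to $L$.

**Proposition 1.** *For every $b\ge1$, with probability at least $2/3$, the algorithm runs in time polynomial in $|A^*|$, $|\Sigma|^b$, $1/\eta$ and $1/(1-\lambda)$ and returns $\hat A$ with*
$$|\hat A|\le(1+|\Sigma|+\dots+|\Sigma|^{b-1})\,|A^*|,\qquad d_Q(L,\hat A)=O\big((1+h/b)\eta\big).$$

*Proof.* See Appendix A. ∎

Taking $b=1$ gives a $(1,O(h))$-approximation. For a binary alphabet and fixed $\lambda$, taking $b=\lfloor h^\beta\rfloor$ gives a $(2^{h^\beta},O(h^{1-\beta}))$-approximation.

## 3 Using Linear Equations for Lower Bounds

Over a binary alphabet, the error factor just obtained is optimal up to a constant in the exponent, for every $\beta$.

**Proposition 2.** *Let $\Sigma=\{0,1\}$, and fix a rational $\lambda\in(0,1)$, $\beta\in(0,1)$ and $\varepsilon>0$. Unless $\mathsf{NP}\subseteq\mathsf{BPQP}$, there is no $\big(2^{h^\beta},\,h^{(1-\beta)/4-\varepsilon}\big)$-approximation.*

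A prefix tree of depth $\lceil h\rceil$ has error at most $\eta$, so $\log|A^*|=O(h)$. By slightly increasing $\beta$ and decreasing $\varepsilon$, we obtain the same bound for the size factor $2^{(\log|A^*|)^\beta}$.

Over general alphabets, the bounds match.

**Proposition 3.** *There is an absolute constant $c>0$ with the following property. Fix a rational $\lambda\in[1/2,1)$ and a rational $\eta>0$ sufficiently small in terms of $\lambda$. Let $\Sigma$ be part of the input.*

*(a) Unless $\mathsf{NP}\subseteq\mathsf{BPP}$, there is no $(B,ch)$-approximation for any constant $B$.*

*(b) Unless $\mathsf{NP}\subseteq\mathsf{BPQP}$, there is no $(2^{(\log|A^*|)^\beta},ch)$-approximation for any fixed $\beta\in(0,1)$.*

*Proof of Propositions 2 and 3.* Both use the construction below, which is analyzed in Appendix B. ∎

### 3.1 The equation-variable game

A *system* is a list of $N$ equations $E[1]+E[2]+E[3]=\kappa(E)$ over $\mathbb F_2$, where each $E[c]$ is a variable. Consider distinguishing systems in which a $1-\xi$ fraction of the equations can be satisfied from those in which at most a $1/2+\xi$ fraction can.

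- For every constant $\xi>0$, this is NP-hard (Håstad [8]).
- For $\xi=(\log N)^{-C}$, with any constant $C$, it is NP-hard under randomized polynomial-time reductions (Harsha, Khot, Lee and Thiruvenkatachari [9]).

We normalize the system at the cost of constant factors in the violated fractions. Any equation with fewer than three variables is filled up with a fresh variable $y$, constrained by $y+y+y=0$. Next, make three copies of every variable, one for each position, and replace each equation by its three cyclic shifts. If all three shifts hold, the sum of the copies satisfies the original equation. Finally, duplicate some equations once so that $N$ is a power of two.

Each variable now occurs in only one position. Call a system *$\xi$-satisfiable* if some assignment violates at most a $\xi$ fraction of it. Call it *far* if every assignment violates at least a $\gamma_0$ fraction. For a suitable absolute constant $\gamma_0>0$, both hardness results apply to this distinction.

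In the *equation-variable game*, a referee picks a uniform equation $E$ and a position $c\in\{1,2,3\}$ with probabilities $1/4,1/4,1/2$. One prover sees $E$ and returns an assignment satisfying it. The other sees $E[c]$ and returns a bit. They win if they agree on $E[c]$.

For a far system the value is at most $1-\gamma_0/4$. Raz's theorem [10] gives an absolute constant $\alpha>0$ such that the provers win $t$ independent parallel copies with probability at most $2^{-\alpha t}$.

### 3.2 The tracking problem

Fix an even $k$ and an integer $t\ge1$. A *label* is an array of entries in $\mathbb F_2^2$, arranged in $k$ blocks of $t$ entries. For an entry $e=(e_1,e_2)$, put $\psi_1(e)=e_1$, $\psi_2(e)=e_2$ and $\psi_3(e)=e_1+e_2$.

Let $M=2^\mu$ and $\omega=\exp(2\pi\mathrm i/M)$. Take a subgroup $X\le\mathbb Z_M^D$, a homomorphism $\varphi$ from $X$ to the group $\mathbb F_2^{2kt}$ of labels, and a random homomorphism $\chi:X\to\mathbb Z_M$. For uniform $\theta\in\mathbb Z_M$, define
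$$f_x(\chi,\theta)=\begin{cases}1&\chi(x)+\theta\in\{0,\dots,M/2-1\},\\-1&\text{otherwise.}\end{cases}$$
Give complex functions $y$ of $\chi$ the norm $\|y\|^2=\mathbb E|y(\chi)|^2$. The group $X$ acts on them isometrically by $(x\cdot y)(\chi)=\omega^{\chi(x)}y(\chi)$.

**Definition 3.1.** Given $\delta>0$, put $\zeta=\sqrt{\delta/k}$. Call $y$ **sharp** if $|y|\le1$ pointwise and $\|y\|^2\ge1-\delta$. The triple $(X,\varphi,\chi)$ is an **$(\eta_0,\delta,W)$-gadget** if:

- (G1) Every label has a preimage $x^*\in X$ with $\Pr[f_{x+x^*}\ne f_x]\le\eta_0$ for all $x\in X$.
- (G2) For every sharp $y$, the set $Z(y)=\{x\in X:\|x\cdot y-y\|\le14\zeta\}$ has at most $W$ elements.

A *vertex* $v$ consists of $k$ blocks. Each block is a $t$-tuple of equations, a $t$-tuple of variables, or the symbol $\bot$. Let $\Lambda_v\le X$ consist of the elements whose label has

- entry $0$ wherever $v$ has an equation, and
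- an entry in $\ker\psi_c$ wherever $v$ has a variable of position $c$.

Entries in $\bot$ blocks are unconstrained. Now consider the following walk.

- **Step $0$.** Fill $v_0$ with independent uniform equations. Choose $x_0$ uniformly from $\Lambda_{v_0}=\ker\varphi$.
- **Step $i$, for $1\le i\le k$.** A fair coin selects one of two ways to obtain $v_i$ from $v_{i-1}$.
  - *Erase:* replace block $i$ by $\bot$, and set $a_i=0$.
  - *Project:* draw positions $c_1,\dots,c_t$ as in the game, and replace each equation $E_l$ of block $i$ by $E_l[c_l]$. Let $a_i\in X$ be a fixed element whose label vanishes outside block $i$ and whose entry $e_l$ in that block satisfies $\psi_{c_l}(e_l)=\kappa(E_l)$ for each $l$.

  Then set $x_i=x_{i-1}+a_i+u_i$, with $u_i$ uniform in $\Lambda_{v_i}$.
- **Step $k+1$.** Draw $\chi$ and $\theta$. The *answer* is $f_{x_k}(\chi,\theta)$.

Note that $\Lambda_{v_{i-1}}\le\Lambda_{v_i}$. We consider only vertices that the walk can visit, and write $\Pr[v]$ for the probability of visiting $v$.

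For our gadgets, step $i$ can be driven by a fresh uniform string $\gamma_i\in\{0,1\}^{\ell}$, where
$$\ell=\Theta(kt\log N+\mu D+D\log D).$$
We choose $\ell$ large enough that vertices have distinct $\ell$-bit names, $\Pr[v]\ge2^{-\ell}$, and $|X|\le2^\ell$.

**Definition 3.2.** A **tracker** has disjoint finite state sets $S_v$. Its state $s_0\in S_{v_0}$ is a function of $\gamma_0$, and $s_i\in S_{v_i}$ is a function of $(s_{i-1},\gamma_i)$. It guesses the answer from $(s_k,\gamma_{k+1})$. Its **error** is the probability of a wrong guess, and its **load** is
$$\sum_v\Pr[v]\,\frac{|S_v|}{|\Lambda_v|}.$$

A good assignment selects one coset of $\Lambda_v$ at every vertex. After one small shift at step $0$, the walk usually stays in these cosets. Without such an assignment, a tracker of small load must shift repeatedly, and its errors accumulate.

### 3.3 The DFA encoding

We encode the walk by $3k+4$ blocks of $5\ell$ bits each:
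$$G_0P_0T_0\;G_1P_1T_1\cdots G_kP_kT_k\;G_{k+1}.$$
The first $\ell$ bits of $G_i$ are $\gamma_i$. The *pad* $P_i$ and the *test* $T_i$ force an automaton to spend states in proportion to load. Put
$$p_v=\left\lfloor\log\frac{2^{4\ell}\Pr[v]}{|\Lambda_v|}\right\rfloor\in[2\ell,4\ell].$$
Let $\operatorname{tag}(v,P)\in\mathbb F_2^{5\ell}$ consist of the last $p_v$ bits of $P$, then zeros, then the name of $v$.

The language $L$ contains exactly the following strings:

- those ending just after some $T_i$, with $\langle T_i,\operatorname{tag}(v_i,P_i)\rangle=1$;
- those ending just after $G_{k+1}$, with answer $1$.

For Proposition 2 a symbol is one bit. For Proposition 3 a symbol is a whole block. If a complete encoding has $m$ symbols, the complete encodings have total weight
$$w=(1-\lambda)\lambda^m.$$
In either case, $L$ has an explicit DFA with $2^{O(\ell)}$ states, which stores $v_i$, $x_i$ and the current blocks.

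## 4 Conclusion

Under geometric confidence, the exponential error factor of the $\varepsilon$-closure algorithm can be replaced by $O(h)$ without adding states. Under the stated complexity assumptions, this is optimal over general alphabets, and a power of $h$ is necessary over two letters. Both lower bounds survive an almost-polynomial increase in size.

Two gaps remain in these results. For binary alphabets and optimal size, we place the exponent of $h$ only between $1/4$ and $1$. Our construction spends about $k^2$ symbols on $k$ steps, and its errors accumulate like a random walk, to about $\sqrt k$. Also, our size gap is $2^{O(t)}$, while the automata we construct have more than $N^{kt}$ states. This reduction therefore does not address hypotheses of size $|A^*|^2$.

## A Proof of Proposition 1

**Lemma 1.** *The DFA $A$ defined by $(i_0,\tau)$ satisfies $d_Q(L,A)\le J(i_0,\tau)$. Moreover,*
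$$\min J\le\frac{2}{1-\lambda^b}\,\mathbb E_{u\sim\nu}\min_i d_Q(u^{-1}L,C_i).$$

*Proof.* For a uniform block $w\in\Sigma^b$ and any languages $K,K'$,
$$d_Q(K,K')\ge\lambda^b\,\mathbb E_w\,d_Q(w^{-1}K,w^{-1}K'),\tag{1}$$
with equality if they agree on strings shorter than $b$. Let $A_i$ be the language accepted from $(i,\epsilon)$. The equality case and the triangle inequality give
$$d_Q(C_i,A_i)\le\lambda^b\,\mathbb E_w\big[d_Q(w^{-1}C_i,C_{\tau(i,w)})+d_Q(C_{\tau(i,w)},A_{\tau(i,w)})\big].$$
Iterating proves the first claim.

For the second, take the solution $V$ of the Bellman equations
$$V(i)=\lambda^b\,\mathbb E_wU(w^{-1}C_i),\qquad U(K)=\min_i\big[d_Q(K,C_i)+V(i)\big].$$
Then $\min J=U(L)$, and $U$ is bounded and $1$-Lipschitz. If $C_i$ is the center nearest to $K$, then (1) gives
$$U(K)\le d_Q(K,C_i)+\lambda^b\,\mathbb E_wU(w^{-1}C_i)\le2d_Q(K,C_i)+\lambda^b\,\mathbb E_wU(w^{-1}K).$$
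Iterate from $K=L$. ∎

*Proof of Proposition 1.* Put $R=(2+h/b)\eta$ and $z=b\ln(1/\lambda)\ge b(1-\lambda)$. The mistakes of $A^*$ on strings of length at least $bj$ weigh at most $\min(\eta,\lambda^{bj})$. Hence
$$\frac{\mathbb E_{u\sim\nu}\,d_Q(u^{-1}L,u^{-1}A^*)}{1-\lambda^b}\le\sum_{j\ge0}\min(\eta,\lambda^{bj})\le\eta\left\lceil\frac{\ln(1/\eta)}z\right\rceil+\frac{\eta}{1-e^{-z}}\le R,\tag{2}$$
where we used $1/(1-e^{-z})\le1+1/z$.

Let $\gamma=(1-\lambda^b)\eta$. In round $n$, sample $m$ prefixes $u_j\sim\nu$ and $m$ suffixes from $\pi_Q$. Let $\tilde d(K,K')$ be the fraction of sampled suffixes on which $K$ and $K'$ differ. For $m=\operatorname{poly}(n,|\Sigma|^b,1/\gamma)$, Hoeffding's inequality shows that the following estimates are all accurate to within $\gamma$, except with probability $1/(20n^2)$:

- $\tilde d$, on all pairs among $L$, the $u_j^{-1}L$ and the $(u_jw)^{-1}L$;
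- the sample mean of $d_Q(u^{-1}L,u^{-1}A^*)$;
- for each choice of $n$ sampled derivatives as centers, the sample mean of the $d_Q$-distance to the nearest center.

For the last item, condition on the chosen prefixes, which affect the mean by at most $n/m$, and take a union bound over $m^n$ choices.

Suppose $n=|A^*|$. Group the sampled prefixes by the state of $A^*$ they reach. In each group, choose the derivative nearest to the language of that state. By (2) and the triangle inequality, these centers have empirical mean cost $O((1-\lambda^b)R)$. The same bound then holds for the centers found by the $k$-median algorithm, and for their true mean cost.

Replacing $d_Q$ by $\tilde d$ changes $J$ by at most $\gamma/(1-\lambda^b)=\eta$. By Lemma 1, this round produces a DFA of error at most $CR$, for an absolute constant $C$.

In each round, estimate the error of the DFA to within $\eta$, with failure probability $1/(20n^2)$. Stop if the estimate is at most $(C+1)R$. With probability at least $5/6$, the algorithm stops by round $|A^*|$ with error at most $(C+2)R$. Sampled strings have expected length $O(b/(1-\lambda))$, so Markov's inequality gives the time bound. ∎

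## B Proof of Propositions 2 and 3

We construct the gadgets, analyze trackers, and then pass from trackers to DFAs.

**Lemma 2.** *Let $\mu,g,d,r$ be positive integers. Put $M=2^\mu$, $s=16\mu^2d$ and $D=2^gs$, and suppose $r<gs/4$. In time $2^{O(D^2)}$ one can find a subgroup $X\le\mathbb Z_M^D$ and a homomorphism $\varphi:X\to\mathbb F_2^r$ such that:*

- *every nonzero element of $X$ has more than $d$ nonzero coordinates;*
- *every element of $\mathbb F_2^r$ has a preimage in $\{0,\pm1\}^D$ with at most $2s$ nonzero coordinates.*

*Proof.* There are at most $(eD/d)^d<2^{8\mu gd}$ binary vectors of weight at most $d$. By a union bound, some $0/1$ matrix $H$ with $8\mu gd$ rows has no such nonzero vector in its kernel modulo $2$. Let $X$ be its kernel modulo $M$.

A nonzero $x\in X$ can be written as $2^jx'$, where $j<\mu$ and $x'$ has an odd coordinate. Then $Hx'\equiv0\pmod2$, so $x'$ has more than $d$ odd coordinates. This proves the first property.

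There are at least $2^{gs}$ binary vectors of weight $s$, and $H$ takes at most $M^{8\mu gd}=2^{gs/2}$ values modulo $M$. So $H$ is constant on a set $Y$ of these vectors with $|Y|\ge2^{gs/2}>4^r$.

A random affine map $\mathbb F_2^D\to\mathbb F_2^r$ has pairwise independent values. By Chebyshev's inequality, its image of $Y$ misses a given point with probability at most $2^r/|Y|<2^{-r}$. Hence some linear map $T$ sends $Y$ onto $\mathbb F_2^r$. Set $\varphi(x)=T(x\bmod2)$. For a fixed $y_0\in Y$, the vectors $y-y_0$ with $y\in Y$ are the required preimages. Exhaustive search finds $H$ and $T$. ∎

**Lemma 3.** *The following gadgets can be built in time $2^{O(D^2)}$, with $\chi$ sampled exactly from $O(D\log D)$ bits.*

*(a) For $\mu$ a power of two, $k=16M^2$ and any $t$: a gadget with $D=O(\mu^2kt)$, $\eta_0=2/M$, $\delta=1/(128\mu^2)$ and $W=1$.*

*(b) For $k$ even, $d$ a power of two and $t=16d\lceil16k/\alpha\rceil$: a gadget with $M=2$, $D=O_k(d)$, $\eta_0=2/k$, $\delta=10^{-5}$ and $W^4\le2^{\alpha t/2}$.*

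*Proof.* (a) Apply Lemma 2 with $r=2kt$, $g=1$, and $d$ the least power of two that is at least $kt$. Let $\chi$ be a uniform coordinate. A shift by $\pm1$ changes $f$ for a $2/M$ fraction of the values of $\theta$, which gives (G1).

A sharp $y$ has at most $2\delta D=d/2$ coordinates with $|y_j|^2<1/2$. Also, $|\omega^a-1|\ge4/M$ for $a\ne0$ in $\mathbb Z_M$. Thus every nonzero $x\in X$ satisfies
$$\|x\cdot y-y\|^2\ge\frac1D\cdot\frac d2\cdot\frac12\cdot\frac{16}{M^2}=\frac{256\,\delta}{k}>(14\zeta)^2.$$
Hence $Z(y)=\{0\}$.

(b) Apply Lemma 2 with $r=2kt$, $\mu=1$, $s=16d$ and $g=8kt/s+1$. Let $k'$ be the power of two in $[k,2k)$, and put $p=1/(k's)$. Let $\chi$ be the parity of a random set that contains each coordinate independently with probability $p$. Then (G1) holds because $2sp\le2/k$.

Fix a sharp $y$, and let $O_x$ be the event $\chi(x)=1$. We have $\|x\cdot y-y\|^2=4\,\mathbb E[|y|^2\mathbf 1_{O_x}]$ and $O_{x-x'}\subseteq O_x\cup O_{x'}$. So every difference $z$ of two elements of $Z(y)$ satisfies
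$$\mathbb E[|y|^2\mathbf 1_{O_z}]\le98\delta/k.\tag{3}$$
On the other hand, writing $|z|$ for Hamming weight,
$$\Pr[O_z]=\tfrac12\big(1-(1-2p)^{|z|}\big)\ge0.4\min(1,p|z|).$$

Consider at most $16k'$ such differences with disjoint supports. Their events $O_z$ are independent. If the supports had total size at least $1/p$, the union of the events would have probability at least $1-e^{-0.4}>0.3$. But sharpness and (3) bound this probability by $\delta+32\cdot98\,\delta<0.3$. The total size is therefore less than $1/p$.

Now take a maximal family of nonzero differences with disjoint supports. Each has weight greater than $d$, and $16k'd=1/p$. So the family has fewer than $16k'$ members, and the union $U$ of their supports has size less than $1/p\le2ks$. By maximality, two elements of $Z(y)$ that agree on $U$ are equal. We may thus take $W=2^{2ks}$, and $W^4\le2^{\alpha t/2}$. ∎

**Lemma 4.** *If the system is $\xi$-satisfiable, some tracker has $|S_v|=|\Lambda_v|$ for all $v$ and error at most $\eta_0+kt\xi$.*

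*Proof.* Let $\sigma$ be the assignment. For an equation $E$, put
$$e(E)=\big(\sigma(E[1])+\kappa(E),\ \sigma(E[2])+\kappa(E)\big).$$
If $\sigma$ satisfies $E$, then $\psi_c(e(E))+\kappa(E)=\sigma(E[c])$ for $c=1,2,3$.

Let $S_v$ be a copy of the set of $x\in X$ whose label has entry $e(E)$ at each equation $E$ of $v$, and whose entry at each variable of position $c$ is mapped by $\psi_c$ to the value of that variable. Since $\varphi$ is onto, this is a coset of $\Lambda_v$.

By (G1), choose $x^*\in S_{v_0}$ that changes $f$ with probability at most $\eta_0$. Start at $s_0=x_0+x^*$. Set $s_i=s_{i-1}+a_i+u_i$ if this lies in $S_{v_i}$, and use an arbitrary state otherwise. Guess $f_{s_k}(\chi,\theta)$.

With probability at least $1-kt\xi$, all equations of $v_0$ are satisfied. In that case the choice of $a_i$ keeps every update in $S_{v_i}$, so $s_k=x_k+x^*$. ∎

**Lemma 5.** *If the system is far, every tracker with error at most $\delta/700$ and load at most $B$ satisfies $128\,W^4B^3\ge2^{\alpha t}$.*

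*Proof.* We find two consecutive steps that lose little information, extract short lists from them, and use the lists to play the game.

**Two steps with small loss.** For a state $s$ reached at step $i$ with positive probability, define
$$\bar y_s(\chi)=\mathbb E[\omega^{\chi(x_i)}\mid s_i=s].$$
Write $y_i=\bar y_{s_i}$ and $\Delta=1-\mathbb E\|y_k\|^2$.

Let $x,x'$ be independent copies of $x_k$ conditioned on $s_k$. If $\chi(x)$ and $\chi(x')$ are at cyclic distance $j$, then $|\omega^{\chi(x)}-\omega^{\chi(x')}|\le7j/M$, while $f_x\ne f_{x'}$ for a $2j/M$ fraction of the values of $\theta$. Each of $f_x$ and $f_{x'}$ differs from the tracker's guess with probability at most $\delta/700$. Therefore
$$\Delta=\tfrac12\,\mathbb E|\omega^{\chi(x)}-\omega^{\chi(x')}|^2\le\mathbb E|\omega^{\chi(x)}-\omega^{\chi(x')}|\le\tfrac72\Pr[f_x\ne f_{x'}]\le\frac{\delta}{100}.$$

The string $\gamma_i$ is independent of $(x_{i-1},s_{i-1})$, and the pair $(s_{i-1},\gamma_i)$ determines both $a_i+u_i$ and $s_i$. Thus
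$$y_i=\mathbb E[(a_i+u_i)\cdot y_{i-1}\mid s_i].$$
By orthogonality,
$$I_i:=\mathbb E\|y_i-(a_i+u_i)\cdot y_{i-1}\|^2=\mathbb E\|y_{i-1}\|^2-\mathbb E\|y_i\|^2.$$
It follows that $\sum_iI_i\le\Delta$, and that each $y_i$ is sharp except with probability $1/100$. Since $k$ is even, we can fix $1\le i<k$ with
$$I_i+I_{i+1}\le2\Delta/k\le\zeta^2/50.$$

Call step $j$ *smooth* if $y_{j-1}$ is sharp and $\|y_j-(a_j+u_j)\cdot y_{j-1}\|\le\zeta$. By Markov's inequality, the probabilities that steps $i$ and $i+1$ are not smooth sum to at most $0.04$.

**Short lists.** Say that $y$ is *covered at $v$* if it is sharp and, for at least half of the $u\in\Lambda_v$, some $s\in S_v$ has $\|u\cdot y-\bar y_s\|\le\zeta$. By (G2), one state can serve at most $W$ values of $u$. So a covered vector is served by at least $|\Lambda_v|/(2W)$ states.

Vectors whose $\Lambda_v$-orbits are more than $2\zeta$ apart are served by disjoint sets of states. Let $\mathcal L_v$ be a maximal family of covered vectors whose orbits are pairwise this far apart. Then
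$$|\mathcal L_v|\le2W\,|S_v|/|\Lambda_v|,\tag{4}$$
and every vector covered at $v$ lies within $2\zeta$ of $\Lambda_v\cdot\mathcal L_v$.

Call step $j$ *good* if it is smooth and $a_j\cdot y_{j-1}$ is covered at $v_j$. Condition on $s_{j-1}$, the coin and the positions. This fixes $v_j$ and $a_j\cdot y_{j-1}$, and leaves $u_j$ uniform. If the vector is not covered, the step is smooth with probability less than $1/2$. Hence
$$\Pr[\text{step }j\text{ is not good}]\le2\Pr[\text{step }j\text{ is not smooth}].$$

Run the walk through step $i$, reaching $v$. Perform step $i+1$ twice from this point: once by erasing, reaching $v^\bot$, and once by projecting, reaching $v'$ with shift $a=a_{i+1}$. All three steps are good except with probability $0.16$.

By (4), the expectation of $|\mathcal L_v|+|\mathcal L_{v^\bot}|+|\mathcal L_{v'}|$ is at most $4WB$. This sum exceeds $12WB$ with probability at most $1/3$. So, with probability at least $1/2$, all three steps are good and
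$$|\mathcal L_v|\,|\mathcal L_{v^\bot}|\,|\mathcal L_{v'}|\le(4WB)^3.\tag{5}$$

**Decoding.** On this event there are $p\in\mathcal L_v$, $q\in\mathcal L_{v^\bot}$, $p'\in\mathcal L_{v'}$, $u\in\Lambda_v$ and $u'\in\Lambda_{v'}$ with
$$\|y_i-u\cdot p\|\le3\zeta,\qquad\operatorname{dist}(y_i,X\cdot q)\le2\zeta,\qquad\|a\cdot y_i-u'\cdot p'\|\le2\zeta.$$
For any two vectors $p,q$, let $x(p,q)$ be a fixed element of $X$ minimizing $\|p-x\cdot q\|$. Here the minimum is at most $5\zeta$ for $(p,q)$ and at most $4\zeta$ for $(p',q)$.

Thus $a\cdot y_i$ lies within $8\zeta$ of $(a+u+x(p,q))\cdot q$ and within $6\zeta$ of $(u'+x(p',q))\cdot q$. The difference $z$ of these two group elements belongs to $Z(q)$. Since $\Lambda_v\le\Lambda_{v'}$,
$$x(p',q)\equiv x(p,q)-z+a\pmod{\Lambda_{v'}}.\tag{6}$$

The provers now play the $t$-fold game. Block $i+1$ of $v$ is uniform and independent of the other blocks, so they sample the other blocks with shared randomness and put their questions in block $i+1$. The first prover then knows $v$, the second knows $v'$, and both know $v^\bot$. They share a uniform $q\in\mathcal L_{v^\bot}$. If a list is empty, they answer arbitrarily.

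- The first prover picks uniform $p\in\mathcal L_v$ and $z\in Z(q)$. Let $e_l$ be entry $l$ in block $i+1$ of $\varphi(x(p,q)-z)$. This prover assigns $\psi_c(e_l)+\kappa(E_l)$ to $E_l[c]$ for $c=1,2,3$. The assignment satisfies $E_l$ because $\psi_1+\psi_2+\psi_3=0$.
- The second prover picks uniform $p'\in\mathcal L_{v'}$ and applies $\psi_{c_l}$ to the corresponding entry of $\varphi(x(p',q))$. The position $c_l$ is determined by the variable received.

Whenever (6) holds, all answers agree. By (5) and (G2), the provers win with probability at least $1/(2W(4WB)^3)$. This is at most $2^{-\alpha t}$. ∎

**Lemma 6.** *For either alphabet of Section 3.3, there is an integer $n=O(k2^{4\ell})$ with the following properties.*

*(a) A tracker with $|S_v|=|\Lambda_v|$ for all $v$ and error $\varepsilon$ yields a DFA with at most $n$ states at distance $w\varepsilon$ from $L$.*

*(b) For $B\ge1$, a DFA with at most $Bn$ states at distance at most $w\varepsilon$ from $L$ yields a tracker with error at most $12\varepsilon$ and load $O(kB)$.*

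*Proof.* (a) We describe the DFA over bits. For the block alphabet, keep only its states at block boundaries.

After reading $\gamma_i$, the DFA holds $s_i\in S_v$, where $v=v_i$. It counts past the unused bits and stores the last $p_v$ bits of $P_i$. While reading $T_i$, it maintains the inner product and discards each stored bit as soon as that bit has been used. It then stores $\gamma_{i+1}$ and updates the tracker.

For each $s_i$, the number of states grows geometrically during the pad and shrinks geometrically during the test. The total for $v$ is therefore
$$|\Lambda_v|\cdot O(2^{p_v}+2^\ell+\ell)=O(2^{4\ell}\Pr[v]).$$
Sum over $v$, using $\sum_v\Pr[v]=k+1$. Reading $\gamma_0$, holding the final guess and rejecting longer strings take $O(2^\ell)$ further states. The only mistakes occur on complete encodings.

(b) Let $\varepsilon_i$ be the fraction of mistakes among strings ending just after $T_i$, and let $\varepsilon_{k+1}$ be the fraction among complete encodings. Each of these lengths has weight at least $w$, so $\sum_i\varepsilon_i\le\varepsilon$.

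Say that a DFA state has *tag* $\tau\in\mathbb F_2^{5\ell}$ if, started there, its decision after one block $T$ disagrees with the test $\langle T,\tau\rangle=1$ on fewer than a quarter of the blocks. Distinct parities disagree on half of the blocks, so a state has at most one tag. On a uniform input, the state after $P_i$ has tag $\operatorname{tag}(v_i,P_i)$ except with probability $4\varepsilon_i$.

Choose independent uniform blocks $P_v,T_v$ for every vertex, and uniform values for the unused bits of every $G_i$. Let $S_v$ consist of the DFA states with tag $\operatorname{tag}(v,P_v)$, together with one failure state. The tracker simulates the DFA, inserting the chosen bits, and records the state reached after each pad. If that state is outside the required $S_v$, it uses failure states from then on.

The visited vertices are distinct and depend only on the $\gamma_i$. So, averaged over our choices, the simulated input is uniform. The expected error is at most $4\varepsilon$.

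Let $n_v$ count the DFA states whose tag names $v$. Then $\sum_vn_v\le Bn$ and $\mathbb E|S_v|\le1+n_v2^{-p_v}$. By the definition of $p_v$, the expected load is at most
$$k+1+2Bn/2^{4\ell}=O(kB).$$
By Markov's inequality, some choice makes both the error and the load at most three times these bounds. ∎

Lemmas 4–6 give the following alternatives, with an absolute constant $C_0$.

- **(Yes)** If the system is $\xi$-satisfiable, some DFA with at most $n$ states has error at most $w(\eta_0+kt\xi)$.
- **(No)** If the system is far and some DFA with at most $Bn$ states, $B\ge1$, has error at most $w\delta/10^4$, then $2^{\alpha t}\le C_0W^4(kB)^3$.

Given a $(B,\rho)$-approximation, we run it on $L$, using $n$ in place of $|A^*|$ in its time bound and in $B$. We accept if its output has at most $Bn$ states and error at most $\rho\eta$. This error can be computed exactly by solving a linear system on the product automaton. It remains to choose parameters so that (Yes) gives $|A^*|\le n$ and (No) excludes acceptance.

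*Proof of Proposition 2.* We may assume $\varepsilon<(1-\beta)/4$. Define $\tau>0$ by $\tau/(2+\tau)=\beta+\varepsilon$, and let $C$ be a large constant. Choose a power of two $\mu$ with
$$(\log N)^C\le M=2^\mu\le(\log N)^{2C}.$$
Use Lemma 3(a) with $k=16M^2$ and $t=\lceil k^\tau\rceil$. Take $\xi\le1/(ktM)$, which is permitted by [9], and set $\eta=3w/M$. Then (Yes) gives $|A^*|\le n$.

Since $\mu$ and $\log D$ are $O(\log\log N)$, we have $\ell=\Theta(kt\log N)$. A complete encoding has $5\ell(3k+4)$ symbols, so
$$h=\Theta(k^{2+\tau}\log N)=O\big(k^{2+\tau+1/(2C)}\big).$$
Note that $\frac{1}{2(2+\tau)}=\frac{1-\beta-\varepsilon}{4}$. For sufficiently large $C$ and all large $N$, it follows that
$$t\ge h^{\beta+\varepsilon/2},\qquad M/\mu^2\ge h^{(1-\beta)/4-\varepsilon/2}.$$

Suppose the system is far and the test accepts. The output then has error at most
$$h^{(1-\beta)/4-\varepsilon}\cdot3w/M=o(w/\mu^2),$$
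which is below $w\delta/10^4$. So (No) gives $2^{\alpha t}\le C_0k^3\,2^{3h^\beta}$, which is false for large $N$.

The construction and the test take time $2^{(\log N)^{O(1)}}$. The assumed approximation therefore implies $\mathsf{NP}\subseteq\mathsf{BPQP}$. ∎

*Proof of Proposition 3.* Over the block alphabet, $w=(1-\lambda)\lambda^{3k+4}$. Let $k$ be the least positive even integer with $3w/k\le\eta$. As $\eta\to0$,
$$k\sim\frac{\ln(1/\eta)}{3\ln(1/\lambda)}.$$
Since $\ln(1/\lambda)\le2(1-\lambda)$, for small $\eta$ we have $k\ge\max(4,h/7)$. Minimality of $k$ gives
$$w>\eta(k-2)\lambda^6/3\ge\eta k/384.$$

Use Lemma 3(b) with $\xi\le1/(k^2t)$. Then (Yes) gives $|A^*|\le n$. Since $\delta=10^{-5}$, we also have $w\delta/10^4\ge ch\eta$ for an absolute constant $c>0$. By (No), acceptance on a far system implies
$$2^{\alpha t/2}\le C_0(kB)^3.\tag{7}$$
Here $k$ is a constant and $t=\Theta(d)$.

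For (a), choose a constant $d$ large enough that (7) fails. Then $\xi$ is a constant and $\ell=O(\log N)$. The reduction takes polynomial time, so [8] gives $\mathsf{NP}\subseteq\mathsf{BPP}$.

For (b), choose $d=\Theta((\log N)^C)$ with $C>\beta/(1-\beta)$. Then $\log n=O(\ell)=O(d\log N)$, so $(\log n)^\beta=o(t)$. Thus (7) fails for $B=2^{(\log n)^\beta}$ and large $N$. The reduction takes quasi-polynomial time, so [9] gives $\mathsf{NP}\subseteq\mathsf{BPQP}$. ∎
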